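# Equilibrium Reward for Liquidity Providers When the Price Feed Can Be Manipulated

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated market maker that insures its liquidity provider (LP) must settle the reward on a price feed, which the LP then wants to move. We study this leader-follower game over all path-dependent contracts. The price is Brownian, the venue is risk-neutral, the LP has exponential utility, and displacing the feed has a proportional plus a quadratic cost. Our first result is the exact equilibrium for every pool with bounded inventory, when the LP foresees the price path and the quadratic cost is positive. The equilibrium reward is a convex function of the feed path. Our second result holds for any amount of foresight, including none. It gives the optimal loss to leading order as manipulation becomes expensive, with a closed-form contract that attains it. For purely quadratic costs, this contract settles on an exponential moving average. When foresight is incomplete and the quadratic cost is positive, the lower bound assumes a uniform exponential moment condition. Our third result concerns proportional costs, no foresight, and a deep pool whose inventory the LP adjusts at a bounded speed. Settlement on a time-weighted average is then exactly optimal, and the LP adds liquidity only if the response of order flow to depth exceeds a positive threshold.

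## 1. Introduction

A liquidity provider (LP) in an automated market maker (AMM) holds a concave claim on the price of a risky asset; see Milionis et al. (2022). A venue that wants to retain her can absorb this risk. To do so it must write a contract on a price, and a smart contract sees only the price that a feed reports.

Aqsha, Bergault and Sánchez-Betancourt (2025) brought the contract theory of El Euch et al. (2021) to AMMs. In their equilibrium, a risk-neutral venue takes over the LP's entire exposure to the external price. Their approximate solution has the LP add liquidity when depth attracts noise trading. Both conclusions treat the external price as beyond her reach. However, their contract makes her short a forward on the pool's whole inventory, so she gains from depressing the price on which it settles. We ask what the venue should offer when she can do this.

Settlement manipulation is modelled by Kumar and Seppi (1992) and Zhang (2022). Dai, Jia and Yu (2026) document it in oracle-settled contracts, and find that it largely disappeared after a switch to a time-weighted average price (TWAP). Angeris and Chitra (2020) and Müller, Moumeni and Messaoudi (2026) compute the cost of moving AMM-based oracles, and Amini and Feinstein (2026) study pools priced by a feed. Resistant benchmarks are designed by Duffie and Dworczak (2021), Frei and Mitra (2021), Baldauf, Frei and Mollner (2022) and Hernando-Veciana (2026). Here we design the whole insurance contract for a nonlinear position, and averaging is a conclusion.

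Our game is a problem of costly state falsification. Lacker and Weinberg (1989), Maggi and Rodríguez-Clare (1995) and Crocker and Morgan (1998) solve such problems for a scalar state. Our state is a path, which creates two difficulties. With several dimensions, local incentive constraints usually do not imply global ones (Rochet and Choné, 1998). With a persistent private state, optimality over all contracts is delicate (Williams, 2011; Bloedel, Krishna and Strulovici, 2020). Marinovic and Varas (2019) study a related dynamic problem of managerial manipulation.

We prove three results for a risk-neutral venue and an LP with exponential utility. The *loss* of a contract is its extra cost to the venue, compared with an incorruptible feed.

1. Suppose the LP foresees the price path and the cost of manipulation has a quadratic part. Theorem 1 gives the exact equilibrium for any pool with bounded inventory. The global incentive constraints never bind, because the pool's value is concave and the LP's marginal utility is convex.
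2. For any amount of foresight, Theorem 2 gives the optimal loss to leading order as manipulation becomes expensive. An explicit contract attains it by valuing the pool along a time-reversed liquidation schedule. If the cost has a quadratic part and foresight is incomplete, the lower bound is over contracts that satisfy Condition 1 below.
3. For proportional costs and no foresight, Theorem 3 solves exactly a deep-pool version of the game in which the LP also chooses her liquidity, at a bounded speed. A positive response of order flow to depth is no longer enough to attract liquidity.

We know of no earlier solution of a falsification problem with a risk-averse agent and a path-valued state. Several tools are borrowed. Deviations by change of measure follow Williams (2011) and the envelope arguments of Pavan, Segal and Toikka (2014). Theorem 1 uses a convexity theorem of Chambolle, Goldman and Novaga (2013) for a quadratic fidelity term, which we extend to exponential utility by a proximal iteration. The schedules in Theorem 2 are of the type studied by Almgren and Chriss (2001).

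Section 2 sets up the game. Sections 3 and 4 treat the LP and the venue, and Section 5 evaluates the formulas. The appendices contain the proofs.

## 2. The model

### 2.1 Probabilistic framework

Fix $T>0$, and let $H=L^2[0,T]$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The undisturbed price is $S_t=S_0+\sigma W_t$, where $W$ is a Brownian motion and $\sigma>0$.

The pool's inventory of the risky asset lies in $\mathcal Y=[y_-,y_+]\subset[0,\infty)$. With inventory $y$ it holds $\varphi(y)$ units of the numéraire, where $\varphi$ is convex and continuous. Its value at price $s$ is
$$V(s)=\min_{y\in\mathcal Y}\{\varphi(y)+ys\}.$$
This covers a constant product pool on a price range, concentrated liquidity, and a constant inventory. The function $V$ is concave and Lipschitz. We write $V'$ for its right derivative, which is the unique minimiser wherever $V$ is differentiable. The terminal inventory and the LP's gain from the pool are
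$$Y=V'(S_T),\qquad \Phi=V(S_T)-V(S_0).$$

The feed reports $Z=S+m$. The LP chooses the displacement $m\in H$ and pays
$$C(m)=\int_0^T\big(k|m_t|+c\,m_t^2\big)\,dt,\qquad k,c\ge0,\quad k+c>0.$$
This reduced-form cost represents fees and slippage paid to third parties. Arbitrageurs align the pool with the displaced price, so the reserves reveal nothing beyond $Z$. A *contract* is any Borel function $R:H\to\mathbb R$, and it pays $R(Z)$ at time $T$.

As in Aqsha et al. (2025), the LP cannot hedge outside the contract. Unlike them, we do not model individual orders or other LPs. The pool's curve and fee income are fixed until Section 4.3.

### 2.2 The weak formulation

The LP has *foresight* $\delta\in[0,T]$. A *response* consists of a filtered probability space, an $(\mathcal F_t)$-Brownian motion $W$, and an $H$-valued random variable $m$ such that
$$m\mathbf 1_{[0,t]}\ \text{ is }\ \mathcal F_{(t+\delta)\wedge T}\text{-measurable for every }t.$$
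She acts in real time if $\delta=0$, and she knows the whole path if $\delta=T$. She may randomise. She has no foresight when she signs the contract.

### 2.3 The problem of the follower

The LP's wealth and certainty equivalent are
$$U=R(S+m)+\Phi-C(m),\qquad \mathrm{CE}(U)=-\tfrac1\gamma\log\mathbb E\,e^{-\gamma U},$$
where $\gamma>0$. A *best response* maximises $\mathrm{CE}(U)$. We write $\kappa=\gamma\sigma^2$ throughout.

### 2.4 The problem of the leader

A pair $(R,m)$ is *admissible* if $m$ is a best response, $\mathrm{CE}(U)$ is finite, and $R(Z)$ is integrable. In that case $U$ and $C(m)$ are integrable too. The venue minimises $\mathbb E R(Z)$ over admissible pairs with $\mathrm{CE}(U)\ge P_0$, where $P_0$ is the LP's reservation value.

Adding a constant to $R$ does not change best responses, so the constraint binds. The venue therefore pays $P_0-\mathbb E\Phi+L(R,m)$ on average, where
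$$L(R,m)=\mathbb E\,C(m)+\mathbb E U-\mathrm{CE}(U)$$
is the *loss*. It adds the cost of manipulation to the premium for uninsured risk. With an incorruptible feed it would be zero.

Put $\rho(w)=w+(e^{-\gamma w}-1)/\gamma\ge0$. Then
$$\mathbb EU-\mathrm{CE}(U)=\min_{b\in\mathbb R}\mathbb E\rho(U+b),$$
and the minimum is attained at $b=-\mathrm{CE}(U)$. We call a pair *normalised* if $\mathrm{CE}(U)=0$. For such a pair,
$$L(R,m)=\mathbb E\big[C(m)+\rho(U)\big].\tag{1}$$

The following condition is used only where we say so. It is a quantitative form of Conditions 1 and 2 of Aqsha et al. (2025). It excludes enormous punishments on rare events, as in Mirrlees (1999).

**Condition 1** (with constant $K_0>1$). After normalisation, $\mathbb E e^{-3\gamma U}\le K_0$. Moreover, $\mathbb E e^{\zeta R(Z)}<\infty$ for some $\zeta>0$.

## 3. Solving the problem of the LP

With full foresight, the LP optimises path by path. Define the net reward
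$$N(s)=\sup_{z\in H}\{R(z)-C(z-s)\}.$$

**Proposition 1.** *Let $\delta=T$. A response with finite certainty equivalent is a best response if and only if $R(S+m)-C(m)=N(S)$ almost surely.*

With any foresight, she can reproduce the feed that belongs to a nearby price path. This gives an inequality that requires no regularity of $R$.

Call $h_t=\int_0^t\dot h_u\,du$ a *test shift* if $\dot h$ is bounded and predictable and the martingale $I_t=\sigma^{-1}\int_0^t\dot h\,dW$ is bounded. Write $b_t=k+2c|m_t|$ for the marginal cost of manipulation.

**Proposition 2.** *Let $(R,m)$ be admissible and normalised, and let $h$ be a test shift. Then*
$$\mathbb E\big[g'(U)\big(Yh_T-\langle b,|h|\rangle\big)\big]\le\mathbb E\big[g(U)I_T\big]\tag{2}$$
*in each of the following cases:*

*(a) $g(w)=(1-e^{-\gamma w})/\gamma$, and either $c=0$ or Condition 1 holds;*

*(b) $g=\tanh$ and $\delta=T$.*

Both propositions are proved in Appendix A.

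## 4. Solving the problem of the venue

### 4.1 Exact solution under full foresight

Let $c>0$, and define
$$\psi(q)=\frac{(q^2-k^2)_+}{4c},\qquad \Psi(q)=\int_0^T\psi(q_t)\,dt\quad(q\in H).$$
Since $\psi(k+2c|m|)=k|m|+cm^2$, the convex function $\psi$ is the amount spent on manipulation when the marginal reward is $q$.

Let $\mu$ be the law of $S$ on $H$. Write its Karhunen–Loève expansion as $S=S_0+\sum_j\sigma_j\xi_je_j$, where $(e_j)$ is an orthonormal basis of $H$, the $\xi_j$ are independent standard normals, and $\sigma_1\ge\sigma_2\ge\dots>0$.

Let $\mathcal W$ be the Sobolev space of those $N\in L^2(\mu)$ whose weak gradient $\nabla N=\sum_j(\partial_{e_j}N)e_j$ belongs to $L^2(\mu;H)$. Set
$$J(N)=\mathbb E\big[\Psi(\nabla N(S))+\rho(N(S)+\Phi)\big].$$

**Theorem 1.** *Let $c>0$ and $\delta=T$.*

*(i) The functional $J$ has a unique minimiser $N^*$ in $\mathcal W$. It has a lower semicontinuous convex version $N^*:H\to(-\infty,\infty]$.*

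*(ii) The contract*
$$R^*(z)=\inf_{s\in H}\{N^*(s)+C(z-s)\}$$
*is finite, convex and continuous. A best response to it is*
$$m^*_t=\frac{\operatorname{sign}(q_t)\,(|q_t|-k)_+}{2c},\qquad q=\nabla N^*(S).$$

*(iii) The pair $(R^*,m^*)$ is admissible and normalised. It minimises the loss among all admissible pairs, and $L(R^*,m^*)=J(N^*)$. Every optimal normalised pair gives the LP the same wealth $N^*(S)+\Phi$.*

The equilibrium contract is $P_0+R^*$. The functional $J$ encodes only local incentive constraints. The main point is that its minimiser is convex, which makes the local constraints global. The proof, in Appendix B, also constructs convex approximations to $N^*$.

### 4.2 Closed-form solution at leading order

We now allow any foresight and any $k,c$. We replace the cost by $C_\lambda(m)=C(\lambda m)$ and let $\lambda\to\infty$.

For $\eta\ge0$, define
$$\chi(\eta)=\sup_{u\ge0}\{(k+2cu)\eta-ku-cu^2\}.$$
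Thus $\chi(0)=0$ and $\chi'(\eta)=\max\{k,2c\eta\}$. Put
$$p(x)=\chi^{-1}(\kappa x^2/2),\qquad \Lambda(y)=\int_0^yp(x)\,dx,$$
$$v(x)=\chi'(p(x))=\max\Big\{k,\sqrt{(2c\kappa x^2-k^2)_+}\Big\}\quad(x>0),\qquad v(0)=0.$$
Let $x_y$ solve $x'=-v(x)$ with $x(0)=y$, staying at zero if it gets there. This is a schedule for liquidating $y$ units, with speed $v_y(r)=v(x_y(r))$. Reversing time gives the weights
$$A_y(t)=\lambda\,v_y(\lambda(T-t))$$
and the contract
$$R_\lambda(z)=-\min_{y\in\mathcal Y}\big\{\varphi(y)+yS_0+\langle A_y,z-S_0\rangle\big\}.\tag{3}$$
The contract values each point of the pool's curve along its own schedule. It then makes the LP short the lowest of these values.

**Theorem 2.** *Fix $\delta\in[0,T]$ and $K_0>1$, and let the cost be $C_\lambda$.*

*(i) The contract $R_\lambda$ has a best response. Let $m_\lambda$ be any best response if $c>0$. If $c=0$, let $m_\lambda=0$, which is a best response. Then $(R_\lambda,m_\lambda)$ is admissible, satisfies Condition 1 for large $\lambda$, and*
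$$\lim_{\lambda\to\infty}\lambda\,L(R_\lambda,m_\lambda)=\mathbb E\,\Lambda(Y).$$

*(ii) Every family of admissible pairs, indexed by $\lambda$, satisfies*
$$\liminf_{\lambda\to\infty}\lambda L\ \ge\ \mathbb E\,\Lambda(Y),$$
*provided that $c=0$, or $\delta=T$, or all the pairs satisfy Condition 1 with the same constant $K_0$.*

The proof is in Appendix C. The two pure cases read as follows, where we absorb $\lambda$ into $k$ and $c$.

- **Quadratic costs ($k=0$).** The contract is $-V(\bar Z)$, where
$$\bar Z=S_0+\int_0^T\omega e^{-\omega(T-t)}(Z_t-S_0)\,dt,\qquad \omega=\sigma\sqrt{2\gamma c}.$$
The leading-order loss is $\sigma\sqrt{\gamma/(8c)}\;\mathbb E[Y^2]$.
- **Proportional costs ($c=0$).** An inventory $y$ is valued at the TWAP over the last $y/k$ units of time. The leading-order loss is $\gamma\sigma^2\,\mathbb E[Y^3]/(6k)$.

**Remark 1.** The constant does not depend on $\delta$. It depends on the pool only through the law of its terminal inventory. Thus the curvature that causes impermanent loss has no separate leading-order cost. For $c>0$ and $\delta=T$, Theorem 2 also evaluates the exact optimum of Theorem 1: $\lambda\min J\to\mathbb E\Lambda(Y)$.

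### 4.3 Exact solution with liquidity provision

We now let the LP choose her liquidity, with $c=0$ and $\delta=0$. We consider a deep pool, in which takers' orders have a negligible effect on inventory. The inventory is
$$Y_t=Y_0+\int_0^t\nu_u\,du,$$
where the LP chooses a progressively measurable $\nu$ with $|\nu|\le\nu_\infty$. We assume
$$\nu_\infty\le k,\qquad \nu_\infty T<Y_0.\tag{4}$$
Her gain $\Phi$ is replaced by $\int_0^TY_t\,dS_t-\mathfrak a\int_0^T\nu_t^2\,dt$, with $\mathfrak a>0$.

A contract is now any Borel function of the paths of $Z$ and $Y$. The venue maximises $\mathbb E[\int_0^Tf(Y_t)\,dt-R]$, where the fee income $f:\mathbb R\to\mathbb R$ is concave. Define
$$F(\nu)=\int_0^T\Big[f(Y_t)-\mathfrak a\nu_t^2-\frac\kappa2\big(Y_t-k(T-t)\big)_+^2\Big]dt.$$
By strict concavity and weak compactness, $F$ has a unique maximiser $\nu^*$ among deterministic speeds.

**Theorem 3.** *Let $c=\delta=0$ and assume (4). The venue's value over all admissible contracts is $F(\nu^*)-P_0$. It is attained by*
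$$R^*=P_0-F(\nu^*)+\int_0^Tf(Y_t)\,dt+\beta_0S_0+\int_0^T\dot\beta_tZ_t\,dt,\qquad \beta_t=\min\{Y_t,\,k(T-t)\},$$
*to which $(m,\nu)=(0,\nu^*)$ is a best response.*

When $m=0$, the last two terms equal $-\int\beta\,dS$. The full hedge of Aqsha et al. (2025) is therefore capped at $k(T-t)$. For a constant inventory $Y_0\le kT$, the contract settles on the TWAP over $[T-Y_0/k,T]$.

Their order intensities, away from the floor, give the fee income $f(y)=2\mathfrak r(a_1+a_2y)$. Here $\mathfrak r>0$ is the fee per trade, and $a_2$ measures how order flow responds to depth.

**Corollary 1.** *In Theorem 3, take this $f$, and suppose $\nu_\infty>0$ and $Y_0\le kT$. If*
$$a_2\le\frac{\gamma\sigma^2(Y_0-\nu_\infty T)^2}{4\mathfrak rkT},$$
*then the LP never adds liquidity. If $a_2>\gamma\sigma^2Y_0^2/(4\mathfrak rkT)$, then she adds liquidity from time zero.*

Both results are proved in Appendix D. With an incorruptible feed the threshold is zero, as in Remark 2 of Aqsha et al. (2025).

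## 5. Numerical results

We take $T=1$ day, $\sigma=0.0569\times2820$ and a constant inventory $y=50{,}000$ ETH from Aqsha et al. (2025). The values $\gamma=10^{-7}$, $k$ and $c$ are illustrative and are not estimated. For the linear contracts below, the displacement is deterministic and the loss is computed directly.

| Cost | Settlement | Time scale | Loss (USDC) |
|---|---|---|---|
| any | no insurance | – | $3.22\times10^6$ |
| $k=0,\ c=10^5$ | best flat window | 110 min | $1.64\times10^5$ |
| $k=0,\ c=10^5$ | exponential average | 63 min | $1.42\times10^5$ |
| $k=10^6,\ c=0$ | flat window | 72 min | $5.36\times10^4$ |

Under quadratic costs, a flat window of length $\tau$ loses $\kappa y^2\tau/6+y^2/(4c\tau)$. Its minimum exceeds $\Lambda(y)$ by the factor $2/\sqrt3$. With $k=10^6$, $\mathfrak r=8460$ and $\nu_\infty=10^4$, the two bounds in Corollary 1 are $1.2\times10^{-4}$ and $1.9\times10^{-4}$.

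## 6. Conclusion

When the LP can move the feed, the venue should insure the pool at an average price. The weights depend on the cost of manipulation: they are flat for proportional costs and exponential for quadratic costs. This rule is exact in the deep-pool model with proportional costs, and optimal to leading order for general pools under the hypotheses of Theorem 2.

Two questions remain. For an LP who acts in real time, we have an exact solution only in the setting of Theorem 3. We also do not know whether Condition 1 can be removed from Theorem 2(ii) when $c>0$ and $\delta<T$.

## Appendix A. Proofs of Propositions 1 and 2

We will use the elementary bound
$$C(m-\varepsilon h)-C(m)\le\varepsilon\langle b,|h|\rangle+c\varepsilon^2\|h\|^2\qquad(\varepsilon>0).\tag{A.1}$$

**Proof of Proposition 1.** The function $N$ is a supremum of continuous functions on a separable space. It is therefore Borel, and it equals the supremum over some countable family $(z_j)$.

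Sufficiency is clear. For necessity, suppose the equality fails. Then for some $j$, the event
$$\{R(z_j)-C(z_j-S)>R(S+m)-C(m)\}$$
has positive probability. Replacing $m$ by $z_j-S$ on this event gives a strictly better response. ∎

**Proof of Proposition 2.** Let
$$d\mathbb P^\varepsilon=\exp\big(-\varepsilon I_T-\tfrac12\varepsilon^2\langle I\rangle_T\big)\,d\mathbb P.$$
By Girsanov's theorem, $W+\varepsilon h/\sigma$ is a Brownian motion under $\mathbb P^\varepsilon$. Together with $m-\varepsilon h$, it forms a response whose price is $S+\varepsilon h$ and whose feed is still $Z$. By (A.1), its wealth is at least $U+\varepsilon\Delta_\varepsilon$, where
$$\Delta_\varepsilon=\frac{V(S_T+\varepsilon h_T)-V(S_T)}{\varepsilon}-\langle b,|h|\rangle-c\varepsilon\|h\|^2.$$

The original response maximises $\mathbb Eg(U)$. In case (a) this holds by definition, and in case (b) it follows from Proposition 1. Hence
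$$\mathbb E\Big[e^{-\varepsilon I_T-\varepsilon^2\langle I\rangle_T/2}\,g(U+\varepsilon\Delta_\varepsilon)\Big]\le\mathbb Eg(U).$$
As $\varepsilon\downarrow0$, we have $\Delta_\varepsilon\to Yh_T-\langle b,|h|\rangle$ almost surely. Also $|\Delta_\varepsilon|\le K(1+c\|m\|)$ for a constant $K$. Subtracting $\mathbb Eg(U)$ and dividing by $\varepsilon$ gives (2), once we justify dominated convergence.

The variables $I_T$ and $\langle I\rangle_T$ are bounded, and $g(U)$ is integrable. In case (b), $g'$ is bounded and $c\|m\|$ is integrable. In case (a), the difference quotients of $g$ are bounded by $K'e^{-\gamma U}e^{K'c\|m\|}$ for a constant $K'$. This is integrable if $c=0$.

If $c>0$, Condition 1 and the bound $c\|m\|^2\le R(Z)+\Phi-U$ show that $\|m\|^2$ has an exponential moment. So $\|m\|$ has all exponential moments, and Hölder's inequality gives the required integrability. ∎

## Appendix B. Proof of Theorem 1

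### B.1 Lemmas

For $h$ in the span of the $e_j$, the weak derivative of $N\in L^1(\mu)$ is defined by
$$\mathbb E[\Theta\,\partial_hN]=\mathbb E\Big[N\Big(\Theta\sum_j\frac{\langle h,e_j\rangle\xi_j}{\sigma_j}-\partial_h\Theta\Big)\Big].$$
Here $\Theta$ ranges over smooth, compactly supported functions of $(\xi_1,\dots,\xi_n)$, for all $n$ such that $h\in\operatorname{span}(e_1,\dots,e_n)$.

We use two standard facts (Bogachev, 1998, Chapter 5).

- If $N\in L^1(\mu)$ has a weak gradient in $L^2(\mu;H)$, then $N\in\mathcal W$ and $\operatorname{Var}N\le\sigma_1^2\,\mathbb E\|\nabla N\|^2$. This is the Poincaré inequality.
- If $N\in\mathcal W$, then $\mathbb E[N\mid\xi_1,\dots,\xi_n]\to N$ in $\mathcal W$.

We also use the following case of a published result.

**Lemma 1** (Chambolle, Goldman and Novaga, 2013, Theorem 4.1). *Let $\mu_n$ be the standard Gaussian measure on $\mathbb R^n$. Let $G:\mathbb R^n\to\mathbb R$ be convex with quadratic growth from above and below, and let $d\in L^2(\mu_n)$ be convex. Then the minimiser over $H^1(\mu_n)$ of*
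$$\int\big[G(Du)+\tfrac12(u-d)^2\big]\,d\mu_n$$
*is convex.*

**Lemma 2.** *For every admissible normalised pair, $N\in\mathcal W$ and $L(R,m)\ge J(N)$.*

*Proof.* By Proposition 1, $N(S)=U-\Phi$ is integrable. Since $c>0$, the conditional expectation $\bar b=\mathbb E[b\mid S]$ belongs to $L^2(\mu;H)$. Fix $h$ in the span of the $e_j$, and let $G_h=\langle\bar b,|h|\rangle$.

Use $z=S+m$ in the definition of $N(S\pm\varepsilon h)$, apply (A.1), and condition on $S$. This gives, for $\mu$-almost every $s$,
$$N(s\pm\varepsilon h)\ge N(s)-\varepsilon G_h(s)-c\varepsilon^2\|h\|^2.$$
Translation by $\varepsilon h$ preserves $\mu$-null sets, so we may also apply the inequality with the minus sign at $s+\varepsilon h$. Therefore
$$\frac{|N(s+\varepsilon h)-N(s)|}{\varepsilon}\le\max\{G_h(s),G_h(s+\varepsilon h)\}+c\varepsilon\|h\|^2.$$

By the Cameron–Martin formula, the right side tends to $G_h$ in $L^{3/2}(\mu)$. The difference quotients thus have a weak limit point, bounded in absolute value by $G_h$. The same formula identifies this limit point as $\partial_hN$.

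Weak derivatives are linear in $h$. So, almost surely,
$$\Big|\sum_j\langle h,e_j\rangle\,\partial_{e_j}N\Big|\le\langle\bar b,|h|\rangle$$
holds simultaneously for all $h$ in the rational span of the $e_j$. By density, $\nabla N\in H$ and $|(\nabla N)_t|\le\bar b_t$ for almost every $t$. Hence $N\in\mathcal W$. Jensen's inequality gives
$$\mathbb E\Psi(\nabla N)\le\mathbb E\Psi(\bar b)\le\mathbb E\Psi(b)=\mathbb EC(m),$$
and (1) completes the proof. ∎

**Lemma 3.** *The functional $J$ has a unique minimiser $N^*$. There is a Borel set $E$ with $\mu(E)=1$ such that*
$$N^*(s')\ge N^*(s)+\langle\nabla N^*(s),s'-s\rangle\qquad\text{for all }s,s'\in E.\tag{B.1}$$

*Proof. Step 1: approximation.* For $n\ge0$, define $\rho_n$ by
$$\rho_n(0)=\rho_n'(0)=0,\qquad \rho_n''(w)=\gamma e^{-\gamma\max\{w,-n\}}.$$
Then $|w|-1/\gamma\le\rho_n(w)\uparrow\rho(w)$. Moreover, $\rho_n'$ is increasing, concave, and Lipschitz with constant $\ell=\gamma e^{\gamma n}$.

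The function $\Phi_n=\mathbb E[\Phi\mid\xi_1,\dots,\xi_n]$ is concave and Lipschitz on $\mathbb R^n$, and $\Phi_n\to\Phi$ in $L^2$. For $u\in H^1(\mu_n)\subset\mathcal W$, set
$$J_n(u)=\mathbb E\big[\Psi(\nabla u)+\rho_n(u+\Phi_n)\big].$$
Given $N\in\mathcal W$, take $u=\mathbb E[N\mid\xi_1,\dots,\xi_n]$. Jensen's inequality bounds the second term by $\mathbb E\rho(N+\Phi)$, and the first term converges to $\mathbb E\Psi(\nabla N)$. Hence
$$\limsup_n\,\inf J_n\le\inf J\le J(0)<\infty.$$

*Step 2: convex functions suffice for $J_n$.* Start from $u_0=0$. Given $u_i$, define
$$d_i=u_i-\frac{\rho_n'(u_i+\Phi_n)}{\ell},\qquad u_{i+1}=\operatorname*{arg\,min}_{u\in H^1(\mu_n)}\ \mathbb E\Big[\Psi(\nabla u)+\frac\ell2(u-d_i)^2\Big].$$

The map $(a,a')\mapsto a-\rho_n'(a+a')/\ell$ is jointly convex, nondecreasing in $a$, and nonincreasing in $a'$. Since $\Phi_n$ is concave, $d_i$ is convex whenever $u_i$ is. Also, $\Psi(\nabla u)$ is a convex function of $Du$ with two-sided quadratic growth. By Lemma 1 and induction, every $u_i$ is convex.

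This is the proximal gradient method for $J_n$. Its standard descent inequality (Beck and Teboulle, 2009, Lemma 2.3) states that, for every $u$,
$$J_n(u_{i+1})-J_n(u)\le\frac\ell2\Big(\mathbb E(u-u_i)^2-\mathbb E(u-u_{i+1})^2\Big).$$
Summing over $i$ gives $\inf_iJ_n(u_i)=\inf J_n$. We can therefore choose convex functions $u^n$ with $J_n(u^n)\le\inf J_n+1/n$.

*Step 3: passage to the limit.* The lower bounds on $\Psi$ and $\rho_n$ bound $\mathbb E\|\nabla u^n\|^2$ and $\mathbb E|u^n|$. By the Poincaré inequality, $(u^n)$ is bounded in $\mathcal W$. Let $N^*$ be the weak limit of a subsequence. For fixed $l$, weak lower semicontinuity gives
$$\mathbb E\big[\Psi(\nabla N^*)+\rho_l(N^*+\Phi)\big]\le\limsup_nJ_n(u^n)\le\inf J.$$
Letting $l\to\infty$ shows that $N^*$ is a minimiser. It is unique because $\rho$ is strictly convex.

By Mazur's lemma, convex combinations of the $u^n$ converge to $N^*$ in $\mathcal W$. Along a subsequence, they and their gradients converge almost surely. Each combination is a convex function of finitely many coordinates, so it satisfies the supporting inequality at almost every $s$. Passing to the limit gives (B.1). ∎

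### B.2 Implementation

Extend $N^*$ from $E$ to $H$ as the supremum over $s\in E$ of the affine functions in (B.1). This proves (i).

The function $R^*$ is an infimal convolution of convex functions, so it is convex. It is finite because $N^*$ has an affine minorant and $c>0$. It is upper semicontinuous, and hence continuous.

Fix $s\in E$, and put $q=\nabla N^*(s)$ and $z=s+m^*$. The formula for $m^*$ gives $q\in\partial C(m^*)$ and $C(m^*)=\Psi(q)$. For every $s'\in H$,
$$N^*(s')+C(z-s')\ge N^*(s)+\langle q,s'-s\rangle+C(m^*)+\langle q,s-s'\rangle=N^*(s)+C(m^*).$$
Thus $R^*(s+m^*)-C(m^*)=N^*(s)$. On the other hand, the definition of $R^*$ gives $R^*(z')-C(z'-s)\le N^*(s)$ for every $z'$. So $m^*$ is optimal path by path, which proves (ii).

The LP's wealth is $N^*(S)+\Phi$. Adding a constant to $N^*$ cannot reduce $J$, so the pair is normalised. The reward $N^*+\Psi(\nabla N^*)$ is integrable, and (1) gives $L=J(N^*)$. Lemma 2 and the uniqueness of $N^*$ now prove (iii). ∎

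## Appendix C. Proof of Theorem 2

In this appendix, $K$ denotes constants that do not depend on $\lambda$. If $c=0$, we set $\psi=0$.

### C.1 The schedules

The functions $x_y$ and $v_y$ are nondecreasing in $y$, and $v_y\ge k$ wherever $v_y>0$. For $y,y'\in[0,y_+]$ and some $\alpha>0$,
$$x_y(r)=\int_r^\infty v_y,\qquad x_y(r)+v_y(r)\le Ke^{-\alpha r},\qquad\int_0^\infty|v_y-v_{y'}|=|y-y'|.\tag{C.1}$$
Indeed, if $k>0$, the schedule ends by time $y_+/k$. If $k=0$, it is exponential. The last identity follows from monotonicity and $\int_0^\infty v_y=y$.

Put $\Sigma(y)=\kappa\int_0^\infty x_y^2$ and $\eta_y=p(x_y)$. Differentiating $\chi(p(x))=\kappa x^2/2$ gives $p'v=\kappa x$. Hence $\eta_y(r)=\kappa\int_r^\infty x_y$.

A direct computation gives $vp=\chi(p)+\psi(v)$, and a change of variables gives $\Lambda(y)=\int_0^\infty v_y\eta_y$. Using these, and integrating $(x_y\eta_y)'$, we obtain
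$$\int_0^\infty\chi(\eta_y)=\frac{\Sigma(y)}2,\qquad \Lambda(y)=\frac{\Sigma(y)}2+\int_0^\infty\psi(v_y),\qquad y\,\eta_y(0)=\Lambda(y)+\Sigma(y).\tag{C.2}$$
All these quantities are continuous in $y$.

Finally, set $t_\lambda=T-\lambda^{-1/2}$ and $Y'=V'(S_{t_\lambda})$. Then $Y'\to Y$ in probability, because $V'$ is almost surely continuous at $S_T$.

### C.2 The lower bound

It suffices to consider normalised pairs along a sequence on which $\lambda L\le K$. By (1), $U\to0$ in probability and $\lambda\,\mathbb EC_\lambda(m)\le K$.

Take $g=\tanh$ if $\delta=T$, and $g(w)=(1-e^{-\gamma w})/\gamma$ otherwise. Then $g'(U)\to1$ in $L^1$. For the exponential choice, this follows from Scheffé's lemma, since $\mathbb Eg'(U)=1$. If $c>0$, the convergence also holds in $L^2$, because $g'(U)$ is either bounded or, by Condition 1, bounded in $L^3$.

Fix $\vartheta>1$. There is $\iota>0$ such that
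$$g(w)\,i\le\rho(w)+\frac{\vartheta i^2}{2\gamma}\qquad\text{for all }w\in\mathbb R,\ |i|\le\iota.\tag{C.3}$$
Near $w=0$ we have $\gamma g^2/(2\vartheta)\le\rho$, so (C.3) follows from Young's inequality. Away from zero, $|g|/\rho$ is bounded, so (C.3) holds for small $\iota$.

Choose the test shift
$$\dot h_t=\kappa\,x_{Y'}(\lambda(T-t))\,\mathbf 1_{\{t_\lambda<t\le\tau\}},$$
where $\tau$ is the first time that $|I|$ reaches $\iota$. Then
$$\mathbb EI_T^2\le\frac{\gamma}{\lambda}\,\mathbb E\Sigma(Y'),\qquad 0\le\lambda h_t\le\eta_{Y'}(\lambda(T-t)).\tag{C.4}$$
In particular $\mathbb P(\tau\le T)\to0$. So $\lambda h_T$ is bounded and converges in probability to $\eta_Y(0)$.

For the cost $C_\lambda$, the marginal cost is $b=\lambda(k+2c\lambda|m|)$. The definition of $\chi$, together with (C.2) and (C.4), gives
$$\lambda\langle b,h\rangle\le\lambda C_\lambda(m)+\tfrac12\Sigma(Y').\tag{C.5}$$
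By the Cauchy–Schwarz inequality, we also have
$$\lambda\langle b,h\rangle\le K+K\sqrt{c\lambda C_\lambda(m)}.$$
Thus $\lambda\langle b,h\rangle$ is bounded if $c=0$, and bounded in $L^2$ if $c>0$.

After multiplying (2) by $\lambda$, we may therefore replace $g'(U)$ by $1$, with an error $o(1)$. Using (C.3), (C.4) and (C.5), we get
$$\begin{aligned}\mathbb E[Y\eta_Y(0)]&\le\lambda\,\mathbb E\langle b,h\rangle+\lambda\,\mathbb E[g(U)I_T]+o(1)\\&\le\lambda\,\mathbb E\big[C_\lambda(m)+\rho(U)\big]+\frac{1+\vartheta}2\,\mathbb E\Sigma(Y)+o(1).\end{aligned}$$
By (1) and (C.2),
$$\liminf\lambda L\ge\mathbb E\Lambda(Y)-\frac{\vartheta-1}2\,\mathbb E\Sigma(Y).$$
Letting $\vartheta\downarrow1$ proves (ii). ∎

### C.3 The upper bound

*Step 1: best responses.* Let $\bar A=A_{y_+}$. From (3),
$$|R_\lambda(z)-R_\lambda(z')|\le\langle\bar A,|z-z'|\rangle.$$
If $c=0$, then $\bar A\le\lambda k$, so $m=0$ is a best response. In this case put $\bar m=0$.

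If $c>0$, put $\bar m=\bar A/(2c\lambda^2)$. Truncating $m$ to $[-\bar m,\bar m]$ saves more cost than it loses reward, whenever it changes $m$. So we may restrict to $\mathcal M=\{m:|m|\le\bar m\}$, and every best response takes values in $\mathcal M$.

The set $\mathcal M$ is compact and metrisable in the weak topology. On it, $C_\lambda$ is lower semicontinuous. The map $(S,m)\mapsto R_\lambda(S+m)$ is continuous, because $\{A_y\}$ is compact in $H$.

A law of $(W,m)$ comes from a response exactly when $W$ is Brownian and, for each $t$, its increments after $t$ are independent of $(W|_{[0,t]},m\mathbf 1_{[0,t-\delta]})$. These laws form a compact set, on which $\mathbb Ee^{-\gamma U}$ is lower semicontinuous. Hence a best response exists.

By (C.1), every $m\in\mathcal M$ satisfies
$$\sup_t|m_t|+\langle\bar A,|m|\rangle+C_\lambda(m)\le K/\lambda.\tag{C.6}$$
Up to a constant, which we drop, the LP's wealth is $U=U_0+G(m)$, where
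$$U_0=V(S_T)+R_\lambda(S),\qquad G(m)=R_\lambda(S+m)-R_\lambda(S)-C_\lambda(m).$$
By (C.6), $|G(m)|\le K/\lambda$.

*Step 2: the residual risk.* Define
$$M_y=y(S_T-S_0)-\langle A_y,S-S_0\rangle=\int_0^Tx_y(\lambda(T-t))\,dS_t.$$
In terms of the Brownian motion $B_r=\sqrt\lambda\,(W_T-W_{T-r/\lambda})$,
$$\sqrt\lambda\,M_y=\sigma\int_0^{\lambda T}v_y(r)B_r\,dr+\sigma x_y(\lambda T)B_{\lambda T}.$$
Put
$$\Xi^2=\sigma^2\int_0^{\lambda T}v_{y_+}(r)B_r^2\,dr+\sigma^2x_{y_+}(\lambda T)B_{\lambda T}^2.$$
By (C.1) and Minkowski's inequality, $\Xi$ has Gaussian tails uniformly in $\lambda$. By (C.1) and the Cauchy–Schwarz inequality,
$$|M_y-M_{y'}|\le\Xi\sqrt{|y-y'|/\lambda},\qquad M_0=0.\tag{C.7}$$

We can rewrite the contract as
$$R_\lambda(S+m)=-\min_{y\in\mathcal Y}\{\varphi(y)+yS_T-M_y+\langle A_y,m\rangle\}.$$
For $m\in\mathcal M$, every minimiser lies in the set
$$\{y\in\mathcal Y:\ \varphi(y)+yS_T\le V(S_T)+K(1+\Xi)/\sqrt\lambda\}.$$
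Let $D$ be the largest distance from $Y$ to a point of this set. Almost surely, $Y$ is the unique minimiser of $\varphi(y)+yS_T$. So $D$ is bounded and tends to zero in probability.

If $y_0$ is a minimiser for $m=0$, then $M_Y\le U_0\le M_{y_0}$. By (C.7), $\sqrt\lambda\,(U_0-M_{Y'})\to0$ in $L^2$.

The part of $M_y$ accumulated before $t_\lambda$ is at most $2x_{y_+}(\sqrt\lambda)\sup_t|S_t-S_0|$ in absolute value, uniformly in $y$. This is negligible by (C.1). Since $Y'$ is known at time $t_\lambda$, Itô's isometry applies to the remaining part. We obtain
$$\gamma\lambda\,\mathbb EU_0^2\to\mathbb E\Sigma(Y).$$

Now $|U|\le K(1+\Xi)/\sqrt\lambda$ and $\rho(w)\le\frac\gamma2w^2e^{\gamma|w|}$. Therefore
$$\limsup\lambda\big(\mathbb EU-\mathrm{CE}(U)\big)\le\limsup\lambda\,\mathbb E\rho(U)\le\tfrac12\,\mathbb E\Sigma(Y).\tag{C.8}$$
The same bound on $|U|$ gives $\mathbb Ee^{-3\gamma(U-\mathrm{CE}(U))}\to1$. Also, $R_\lambda(Z)$ has all exponential moments. So the pair is admissible, and it satisfies Condition 1 for large $\lambda$.

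*Step 3: the cost of manipulation.* This cost is zero if $c=0$, so let $c>0$. The difference $R_\lambda(S+m)-R_\lambda(S)$ lies between $-\langle A_{y_0},m\rangle$ and $-\langle A_{y_1},m\rangle$, where $y_0$ and $y_1$ are minimisers at $S$ and at $S+m$. By (C.1) and (C.6), for $m\in\mathcal M$,
$$|G(m)-\Gamma(m)|\le KD/\lambda,\qquad\text{where}\quad\Gamma(m)=-\langle A_Y,m\rangle-C_\lambda(m).\tag{C.9}$$

Define $m^y_t=-\big(v_y(\lambda(T-t))-k\big)_+/(2c\lambda)$. Then $m^Y$ maximises $\Gamma$, and strong concavity gives
$$\Gamma(m)\le\Gamma(m^Y)-c\lambda^2\|m-m^Y\|^2.\tag{C.10}$$
Since $\bar A\ge\lambda k$ on its support, we also have
$$|C_\lambda(m)-C_\lambda(\tilde m)|\le2\langle\bar A,|m-\tilde m|\rangle\qquad(m,\tilde m\in\mathcal M).\tag{C.11}$$

The displacement $m'=m^{Y'}\mathbf 1_{(t_\lambda,T]}$ is a response for every $\delta$. By (C.1), $\mathbb E\|m'-m^Y\|_{L^1}=o(\lambda^{-2})$. As $\bar A\le K\lambda$, (C.11) gives
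$$\mathbb E\Gamma(m')\ge\mathbb E\Gamma(m^Y)-o(1/\lambda).$$

A best response $m$ satisfies $\mathbb Ee^{-\gamma(U_0+G(m))}\le\mathbb Ee^{-\gamma(U_0+G(m'))}$. We know that $|G|\le K/\lambda$ and $\mathbb E|e^{-\gamma U_0}-1|\to0$. Expanding $e^{-\gamma G}$ to first order therefore gives
$$\mathbb EG(m)\ge\mathbb EG(m')-o(1/\lambda).$$
Combining the last two displays with (C.9) and (C.10), we find $\mathbb E\|m-m^Y\|^2=o(\lambda^{-3})$. Since $\|\bar A\|\le K\sqrt\lambda$, (C.11) yields
$$\lambda\,\mathbb EC_\lambda(m)=\lambda\,\mathbb EC_\lambda(m^Y)+o(1)=\mathbb E\int_0^\infty\psi(v_Y)+o(1).$$

Adding (C.8) and using (C.2), we get $\limsup\lambda L\le\mathbb E\Lambda(Y)$. Part (ii) gives the reverse inequality, which proves (i). ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

Write $x_t=(Y_t-k(T-t))_+=Y_t-\beta_t$. By translation, we may assume $P_0=0$.

**The upper bound.** Take an admissible contract and response. We may assume $\mathrm{CE}(U)=0$, since otherwise the venue can lower the reward. Its payoff is
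$$\mathbb E\Big[\int_0^T\big(f(Y_t)-\mathfrak a\nu_t^2\big)\,dt-C(m)-U\Big].$$
It is therefore enough to prove
$$\mathbb EU\ge\frac\kappa2\,\mathbb E\int_0^Tx_t^2\,dt,\tag{D.1}$$
because the payoff is then at most $\mathbb EF(\nu)\le F(\nu^*)$.

Let $d\mathbb Q=e^{-\gamma U}d\mathbb P$. By Girsanov's theorem, there is a predictable process $\theta$ such that $W^{\mathbb Q}=W+\gamma\sigma\int\theta\,dt$ is a $\mathbb Q$-Brownian motion.

In the proof of Proposition 2(a), let the deviating LP keep the same $\nu$. The contract then sees the same paths of $Z$ and $Y$, and her gain from the pool changes by $\varepsilon\int Y_t\dot h_t\,dt$. So (2) holds with $Yh_T$ replaced by $\int Y_t\dot h_t\,dt$. Its right side equals $-\mathbb E^{\mathbb Q}[I_T]/\gamma$.

Suppose $\dot h\ge0$ and $\int|\dot h\theta|\,dt$ is bounded. Then $\int h_t\,dt=\int(T-t)\dot h_t\,dt$, and the inequality becomes
$$\mathbb E^{\mathbb Q}\int_0^T\dot h_t\big(Y_t-k(T-t)-\theta_t\big)\,dt\le0.$$
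Take $\dot h_t=\mathbf 1_{\{Y_t-k(T-t)>\theta_t\}}$, stopped when $|I|$ or $\int|\theta|\,dt$ reaches $n$, and let $n\to\infty$. This shows that $\theta_t\ge Y_t-k(T-t)$ almost everywhere. Hence $\theta x\ge x^2$.

The process $x$ is bounded, so its stochastic exponential has mean one. Thus
$$\begin{aligned}1&=\mathbb E^{\mathbb Q}\exp\Big(\gamma\sigma\int x\,dW^{\mathbb Q}-\frac{\gamma\kappa}2\int x^2dt\Big)\\&\ge\mathbb E\exp\Big(-\gamma U+\gamma\sigma\int x\,dW+\frac{\gamma\kappa}2\int x^2dt\Big).\end{aligned}$$
Jensen's inequality gives (D.1).

**Attainment.** For every $\nu$, assumption (4) gives $|\dot\beta|\le k$ and $\beta_T=0$. Integrating by parts, the wealth under $R^*$ is
$$U=F(\nu)-F(\nu^*)+\big(\langle\dot\beta,m\rangle-C(m)\big)+\int_0^Tx\,dS+\frac\kappa2\int_0^Tx^2\,dt.$$
Both $F(\nu)-F(\nu^*)$ and the bracket are nonpositive, and they vanish at $(m,\nu)=(0,\nu^*)$. The sum of the last two terms has certainty equivalent zero for every $\nu$.

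So $(0,\nu^*)$ is a best response, with $\mathrm{CE}(U)=0$. The venue's payoff is $F(\nu^*)+\mathbb E\int\beta\,dS=F(\nu^*)$. ∎

**Proof of Corollary 1.** The optimality condition for $F$ says that $\nu_t^*$ is the projection of $\Pi_t/(2\mathfrak a)$ onto $[-\nu_\infty,\nu_\infty]$, where
$$\Pi_t=2\mathfrak ra_2(T-t)-\kappa\int_t^Tx_u\,du.$$
Since $\nu^*\ge-k$, the function $x$ is nondecreasing, so $\Pi$ is convex. Also $\Pi_T=0$. Hence $\Pi_0\le0$ implies $\nu^*\le0$ throughout.

For $0\le y\le kT$, we have $\int_0^T(y-k(T-u))_+\,du=y^2/(2k)$. Since $Y_t\ge Y_0-\nu_\infty T$,
$$\Pi_0\le2\mathfrak ra_2T-\frac{\kappa(Y_0-\nu_\infty T)^2}{2k}.$$
This proves the first claim.

For the second claim, suppose $\Pi_0\le0$. Then $Y_t\le Y_0$ for all $t$, and so
$$0\ge\Pi_0\ge2\mathfrak ra_2T-\frac{\kappa Y_0^2}{2k}.$$
This is impossible when $a_2>\kappa Y_0^2/(4\mathfrak rkT)$. In that case $\Pi_0>0$, and $\nu^*>0$ near time zero. ∎
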